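# Sharp Bounds for Arc Search in the Wide Neighborhood of Monotone Linear Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many arcs are needed to reduce the duality gap of a strictly feasible monotone symmetric cone linear complementarity problem by a factor $\varepsilon$, when the arcs must stay in the Ai–Zhang wide neighborhood with fixed parameters. Consider all problems whose cone has simple factors of rank at most $\rho$, where $\rho\ge2$, and put $m=\min\{d,\rho\}$. For rational arcs of degree $d$, the worst-case coefficient of $\log\varepsilon^{-1}$ as $\varepsilon\to0$ is $\Theta\big(m\log(2d/m)/d^2\big)$. This is $\Theta(\log(2d)/d^2)$ for products of second-order cones and $\Theta(1/d)$ for general symmetric cones. For each problem with nonzero constant term we also find the exact degree at which the count drops from $\Theta(\log\varepsilon^{-1})$ to $O(\log\log\varepsilon^{-1})$. It is the least common denominator of the orders of the eigenvalues along the central path, and it can be exponential in the rank. The lower bounds hold however the arcs are chosen. The upper bounds assert that the arcs exist and do not bound the cost of finding them.

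**Keywords:** linear complementarity problem, symmetric cone, arc search, wide neighborhood, lower bound, superlinear convergence.

**AMS Subject Classification:** 90C33; 90C51; 41A20.

## 1 Introduction

Let $(\mathcal V,\circ)$ be a Euclidean Jordan algebra (EJA) of rank $r$, with identity $\mathbf e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\mathbf{tr}(x\circ s)$. Given $q\in\mathcal V$ and a linear map $M$ with $\langle Mx,x\rangle\ge0$ for all $x$, the monotone symmetric cone linear complementarity problem (SCLCP) asks for $z=(x,s)\in\mathcal K\times\mathcal K$ with
$$s=Mx+q,\qquad x\circ s=0. \tag{1.1}$$
We always assume the interior-point condition (IPC): the set $\mathcal F^0$ of pairs in $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$ with $s=Mx+q$ is nonempty. With $\mu=\mu(z)=\langle x,s\rangle/r$, the wide neighborhood of Ai and Zhang [1] is
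$$\mathcal N(\tau,\beta)=\big\{z\in\mathcal F^0:\ \|(\tau\mu\mathbf e-Q_{x^{1/2}}s)^+\|_F\le\beta\tau\mu\big\}.$$
We fix $\tau\in(0,\frac14]$ and $\beta\in(0,\frac12]$, and write $\mathcal N=\mathcal N(\tau,\beta)$ and $\gamma=(1-\beta)\tau$.

Faybusovich [10] carried interior-point methods over to (1.1). Yang [22] proposed to search along ellipses instead of lines; see [21] for recent work in this direction. Pirhaji, Zangiabadi, Mansouri and Amin [18] gave an algorithm for (1.1) that moves along elliptic arcs contained in $\mathcal N$. With the Nesterov–Todd scaling it needs $O(\sqrt r\log\varepsilon^{-1})$ iterations. Their motivation is that arcs allow longer steps than lines, which raises the question of how much the best possible arcs can gain.

For linear optimization and line segments, such questions were studied by Allamigeon et al. [2, 3], who count the segments needed to cross a wide neighborhood. For monotone problems over the orthant without a strictly complementary solution, Monteiro and Wright [15] ruled out superlinear convergence for a broad class of first-order methods. Stoer, Wechs and Mizuno [19] and Sturm [20] restored it with higher-order methods. In semidefinite optimization, Basu and Mohammad-Nezhad [4] studied the exponents $N$ for which the substitution $\mu\mapsto\mu^N$ makes the central path analytic at its limit. Mohammad-Nezhad, Sampourmahani and Terlaky [14] obtained superlinear convergence, under a regularity condition, from predictors whose order is at least such an exponent. This is a sufficient condition for a particular method.

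The aim of this paper is to determine what arbitrary arcs of degree $d$ can achieve inside $\mathcal N$. Suppose that the simple factors of $\mathcal V$ have rank at most $\rho$, and put
$$\ell(d,\rho)=\frac{d^2}{m\log(2d/m)},\qquad m=\min\{d,\rho\}.$$
Theorem 1 shows that, from a point on the central path, $300\log\varepsilon^{-1}/\ell(d,\rho)+O(1)$ rational arcs of degree $d$ suffice. Only the additive term depends on the problem. Conversely, for every $d$ and every $\rho\ge2$ there is one problem on which $\Omega(\log\varepsilon^{-1}/\ell(d,\rho))$ arcs are needed, for all $\varepsilon$ and all starting points. This holds even if each arc is an arbitrary curve in a $d$-dimensional affine subspace. Thus, in the worst case at high accuracy, an arc of degree $d$ does the work of $\Theta(d^2/\log 2d)$ segments over second-order cones, but of only $\Theta(d)$ segments over general symmetric cones.

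Theorem 2 treats individual problems with $q\ne0$. Along the central path the eigenvalues of $x$ have orders $\mu^{a_1},\dots,\mu^{a_r}$ with rational $a_i$. Let $D$ be their least common denominator. Then $O(\log\log\varepsilon^{-1})$ arcs of degree $d$ suffice if $d\ge D$, while $\Omega(\log\varepsilon^{-1})$ are needed if $d<D$. A second-order cone problem of rank $3p+1$ can have $D\ge2^p$. In particular, no choice of ellipses in $\mathcal N$ improves the factor $\log\varepsilon^{-1}$ in [18].

Section 2 lists the standard facts that we use. Section 3 describes the limiting shape of the central path, the paths that we count, and two families of examples. Section 4 proves the bounds, and Section 5 concludes.

## 2 Preliminaries

We write $L_xy=x\circ y$ and $Q_x=2L_x^2-L_{x^2}$. The order defined by $\mathcal K$, or by $\mathcal K\times\mathcal K$, is $\preceq$. Adjoints are marked by $*$, and $g^{-*}=(g^{-1})^*$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants. The following facts can be found in [9, Chapters II–IV] and, for the monotonicity of eigenvalues, in [11].

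**(J1)** The cone $\mathcal K$ is self-dual, and $Q_p\mathcal K\subseteq\mathcal K$ for every $p\in\mathcal V$. Inversion reverses the order on $\operatorname{int}\mathcal K$, and the ordered eigenvalues are monotone for $\preceq$. If $x\succeq0$, $y\succ0$ and $\langle x,y^{-1}\rangle\le C$, then $x\preceq Cy$.

**(J2)** Let $G$ be the identity component of the group of linear automorphisms of $\mathcal K$. It is closed in $GL(\mathcal V)$, is stable under adjoints, and preserves each simple factor. The self-adjoint elements of its Lie algebra $\mathfrak g$ are the maps $L_b$, and $e^{L_b}=Q_{\exp(b/2)}$. We have $(gx)^{-1}=g^{-*}x^{-1}$ for $g\in G$, and also for $g=Q_p$ with $p$ invertible.

**(J3)** A Jordan frame $c_1,\dots,c_r$ gives a Peirce decomposition $\mathcal V=\bigoplus_{i\le j}\mathcal V_{ij}$. If $b=\sum b_ic_i$, then $L_b$ and $Q_b$ act on $\mathcal V_{ij}$ as $(b_i+b_j)/2$ and $b_ib_j$, respectively. Each $\mathcal V_{ii}$ has dimension one. Within a simple factor, all $\mathcal V_{ij}$ with $i<j$ have the same positive dimension.

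We also need two facts from real algebraic geometry [5].

**(S)** Sets defined by first-order formulas over the reals are semialgebraic. A semialgebraic vector function of $\mu>0$ either vanishes for all small $\mu$, or equals $\mu^a(v+o(1))$ as $\mu\to0$, with $a$ rational and $v\neq0$. In particular, it converges if it is bounded.

## 3 Central path and its approximation by arcs

For $z\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$ let
$$\omega(z)=\lambda_{\min}(Q_{x^{1/2}}s)/\mu(z).$$
This is the largest $\omega$ with $s\succeq\omega\mu x^{-1}$. It is continuous, and it is invariant under $(x,s)\mapsto(gx,\kappa g^{-*}s)$ for $g\in G$ and $\kappa>0$. For $z\in\mathcal F^0$,
$$\omega(z)\ge\tfrac14\ \Longrightarrow\ z\in\mathcal N\ \Longrightarrow\ \omega(z)\ge\gamma. \tag{3.1}$$
If $\frac45z\preceq z'\preceq\frac65z$, then $s'\succeq(\frac45)^2\omega(z)\mu(z)x'^{-1}$ and $\mu(z')\le(\frac65)^2\mu(z)$. Hence
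$$\tfrac45z\preceq z'\preceq\tfrac65z\ \Longrightarrow\ \omega(z')\ge\tfrac49\,\omega(z). \tag{3.2}$$

For each $t\in\mathbb R$ there is a unique $z(t)\in\mathcal F^0$ with $s(t)=e^tx(t)^{-1}$ [10]. This curve is the central path. It is continuous and is a semialgebraic function of $\mu=e^t$. By monotonicity, any two solutions of $s=Mx+q$ satisfy
$$\langle x',s''\rangle+\langle x'',s'\rangle\le r\big(\mu(z')+\mu(z'')\big). \tag{3.3}$$
More generally, we call a continuous curve in $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$ *central* if $s(t)=e^tx(t)^{-1}$ for all $t$ and (3.3) holds on its affine hull.

**Lemma 1.** *Let $z(\cdot)$ be a central curve and $\pi$ a probability measure with $\int e^u\,d\pi<\infty$. Then $\bar z=\int z(u)\,d\pi(u)$ satisfies*
$$\omega(\bar z)\ge\Big(\int e^{u/2}d\pi\Big)^2\Big/\int e^u\,d\pi .$$

*Proof.* By (3.3), $\|z(u)\|=O(1+e^u)$, so $\bar z$ exists. Integrating (3.3) in both points gives $\mu(\bar z)\le\int e^ud\pi$. After a scaling we may assume $\bar x=\mathbf e$. Put $\kappa=\int e^{u/2}d\pi$. The spectral decomposition of $x(u)$ gives $e^ux(u)^{-1}+\kappa^2x(u)\succeq2\kappa e^{u/2}\mathbf e$. Integration yields $\bar s\succeq\kappa^2\mathbf e$. ∎

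By (S), the eigenvalues of $x(t)$ satisfy $\lambda_i(x(t))\asymp e^{a_it}$ as $t\to-\infty$, with rational $a_1\le\dots\le a_r$. Let $D$ be the least positive integer such that all $Da_i$ are integers. Define
$$g_t=Q_{x(t)^{1/2}},\qquad \Sigma_t(x,s)=(g_t^{-1}x,\ e^{-t}g_ts).$$
The map $\Sigma_t$ preserves $\omega$ and sends $z(t)$ to $(\mathbf e,\mathbf e)$. The next lemma shows that the path has a limit in these coordinates.

**Lemma 2.** *All $a_i$ lie in $[0,1]$. There are $g\in G$ and $b\in\mathcal V$ with eigenvalues $a_1,\dots,a_r$ such that, with $A=gL_bg^{-1}$,*
$$z_*(h):=\lim_{t\to-\infty}\Sigma_tz(t+h)=\big(e^{hA}\mathbf e,\ e^{h(I-A^*)}\mathbf e\big)\qquad(h\in\mathbb R).$$
*The curve $z_*$ is central.*

*Proof.* Put $\chi_t(h)=g_t^{-1}g_{t+h}\in G$. Then
$$\Sigma_tz(t+h)=\big(\chi_t(h)\mathbf e,\ e^h\chi_t(h)^{-*}\mathbf e\big).$$
A linear map $T$ preserving $\mathcal K$ has operator norm at most $\mathbf{tr}(T\mathbf e)$. Hence (3.3) gives
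$$\|\chi_t(h)\|\le e^{-t}\langle x(t+h),s(t)\rangle\le r(1+e^h).$$
By (S), $\chi(h)=\lim_{t\to-\infty}\chi_t(h)$ exists for each $h$. All these maps preserve the simple factors, so we may treat one factor at a time.

*Step 1: diagonalization.* By (S), each $y\neq0$ satisfies $g_ty=e^{\nu t}(v+o(1))$ for some $\nu$ and some $v\ne0$. Choose a basis $y_j$ adapted to the nested subspaces $\{y:g_ty=O(e^{\nu t})\}$, and let $\nu_j,v_j$ be the corresponding orders and leading vectors. Because the basis is adapted, leading vectors of the same order are linearly independent.

Since $g_{t+h}=\chi_t(h)^*g_t$, we have $\chi(h)^*v_j=e^{\nu_jh}v_j$. Hence the $v_j$ form a basis, and $\chi(h)=e^{hA}$ with $A$ diagonalizable and with eigenvalues $\nu_j$. As $G$ is closed, $A\in\mathfrak g$. The norm bound above gives $\nu_j\in[0,1]$. Moreover, the relations $g_ty_j=e^{\nu_jt}(v_j+o(1))$ show that the singular values of $g_t$, which are its eigenvalues, have orders $e^{\nu_jt}$.

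*Step 2: $A$ is conjugate to some $L_b$.* This is a standard fact on reductive groups (cf. [12]), and we include the argument. Let $A'$ have least Hilbert–Schmidt norm in the closure of the $G$-conjugacy class of $A$. It is annihilated by the minimal polynomial of $A$. For $B=[A',A'^*]\in\mathfrak g$, the derivative of $\|e^{uB}A'e^{-uB}\|^2$ at $u=0$ is $2\|B\|^2$, so $B=0$. Thus $A'$ is normal with real spectrum, and therefore $A'=L_b$ for some $b$.

Since $\operatorname{ad}A'$ is self-adjoint on $\mathfrak g$, the map $(g,C)\mapsto g(A'+C)g^{-1}$, with $C\in\ker\operatorname{ad}A'$, is a submersion at $(I,0)$. So $A$ is conjugate to $A'+C$ for arbitrarily small $C$ commuting with $A'$. On each eigenspace of $A'$, the map $A'+C$ is diagonalizable with eigenvalues in the finite spectrum of $A$. For small $C$ this forces $C=0$.

*Step 3: the eigenvalues of $b$.* Within the factor, number the orders $a_i$ and the eigenvalues $b_i$ of $b$ increasingly. By Step 1 and (J3), the multisets $\{a_i+a_j\}$ and $\{b_i+b_j\}$, taken with the Peirce multiplicities, coincide. Their least elements give $a_1=b_1$. Suppose that $a_i=b_i$ for $i<k$, and delete the sums with both indices below $k$. The least remaining elements are $a_1+a_k$ and $b_1+b_k$, so $a_k=b_k$. In particular, each $a_i$ is an eigenvalue of $A$ and lies in $[0,1]$.

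Finally, each curve $h\mapsto\Sigma_tz(t+h)$ is central. The defining conditions involve finitely many points at a time, so they pass to the limit. ∎

By Lemma 2 there is a finite expansion
$$z_*(h)=\sum_{\nu\in[0,1]}e^{\nu h}Z_\nu ,$$
in which $Z_0$ may vanish. Distinct exponentials are linearly independent, so the affine hull of $z_*$ is
$$\mathcal Z=Z_0+\operatorname{span}\{Z_\nu:\nu\ne0\}.$$

**Lemma 3.** *Let the simple factors of $\mathcal V$ have rank at most $\rho$.*

*(i) For $w\in\mathcal K\times\mathcal K$, the function $\langle w,z_*(h)\rangle$ is a finite sum of squares of functions*
$$f(h)=\sum_{j=1}^{\rho}\alpha_je^{\theta_jh},\qquad\alpha_j\in\mathbb R,\quad\theta_j\in[0,\tfrac12]. \tag{3.4}$$

*(ii) The curve $z_*$ is a polynomial of degree at most $D$ in $e^{h/D}$.*

*Proof.* Write $b=\sum a_ic_i$.

(i) For $w\in\mathcal K$ we have $\langle w,x_*(h)\rangle=\langle g^*w,Q_p\,g^{-1}\mathbf e\rangle$ with $p=\sum e^{a_ih/2}c_i$. This splits over the simple factors. By (J1), each part is a nonnegative quadratic form in at most $\rho$ coefficients of $p$, hence a sum of squares of linear forms in them. The same argument applies to $s_*$, because $I-A^*=g^{-*}L_{\mathbf e-b}\,g^*$.

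(ii) Put $p=\sum(-1)^{Da_i}c_i$ and $U=gQ_pg^{-1}$. Then $U$ preserves $\mathcal K$ and $U^2=I$. By (J3), $U$ acts on the $\nu$-eigenspace of $A$ as $(-1)^{2D\nu}$. The map $U^*$ acts in the same way on the $\nu$-eigenspace of $I-A^*$. Therefore
$$(U\mathbf e,U^*\mathbf e)=\sum_\nu(-1)^{2D\nu}Z_\nu\in\mathcal Z .$$
By (J2) this point is $(y,y^{-1})$ with $y=U\mathbf e\succ0$. Applying (3.3) to it and to $z_*(0)=(\mathbf e,\mathbf e)$ gives $\mathbf{tr}(y+y^{-1})\le2r$, so $y=\mathbf e$. Hence the $Z_\nu$ with $2D\nu$ odd sum to zero. They belong to distinct eigenspaces, so each of them vanishes. ∎

### 3.1 Arc search paths

An *arc of degree $d$* is a curve $v\mapsto P(v)/p(v)$ on a compact interval. Here $P$ is a polynomial with values in $\mathcal V\times\mathcal V$, $p$ is a real polynomial without zeros on the interval, and both have degree at most $d$. A *$d$-flat arc* is any continuous curve on a compact interval that lies in an affine subspace of dimension at most $d$. Every arc of degree $d$ is $d$-flat, since the vectors $(p(v),P(v))$ span a space of dimension at most $d+1$.

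An *$\varepsilon$-path from $z^0$* is a finite sequence of arcs contained in $\mathcal N$. The first arc starts at $z^0$, each further arc starts where the preceding one ends, and the last ends at a point with $\mu\le\varepsilon\mu(z^0)$.

The ellipse $z-\dot z\sin\alpha+\ddot z(1-\cos\alpha)$ has degree 2 in $\tan(\alpha/2)$. The step rule of [18, Algorithm 1] keeps the whole traversed arc in $\mathcal N$. That algorithm therefore produces an $\varepsilon$-path with one arc of degree 2 per iteration. Our lower bounds apply to it, and to every variant with other right-hand sides, scalings or step sizes whose arcs stay in $\mathcal N$.

### 3.2 Two families of examples

Let $\mathcal K'$ be a symmetric cone. The conic program $\min\{c^Tu:u\ge0,\ \mathcal Au+f\in\mathcal K'\}$ gives an SCLCP with skew-symmetric $M$ and $q=(c,f)$, through
$$x=(u,y),\qquad s=(c-\mathcal A^*y,\ \mathcal Au+f).$$

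**Problem $\mathrm H_{n,\rho}$** $(n\ge\rho\ge2)$. The variables are $u_1,\dots,u_{2n}\ge0$, and $u_0=1$. Minimize $u_{2n}$ subject to
$$(u_{i+k+l})_{k,l=0}^{\rho-1}\succeq0\qquad(0\le i\le2n-2\rho+2)$$
and to $2n+\rho(2n-2\rho+3)$ further copies of the constraint $u_n\ge0$. These copies make up half of the rank $r$. The use of repeated constraints to move the central path comes from [8].

**Problem $\mathrm C_p$** $(p\ge1)$. The variables are $u_0,\dots,u_p\ge0$. Minimize $u_p$ subject to
$$\begin{pmatrix}1&u_{j-1}\\u_{j-1}&u_j\end{pmatrix}\succeq0\qquad(1\le j\le p).$$
These constraints are Khachiyan's; see [17]. The rank is $r=3p+1$.

The cone of positive semidefinite $2\times2$ matrices is a second-order cone, so $\mathrm H_{n,2}$ and $\mathrm C_p$ are second-order cone problems.

**Lemma 4.** *Both problems satisfy the IPC.*

*(i) Let $z\in\mathcal N$ in $\mathrm H_{n,\rho}$, and put $\Delta=\langle x,s\rangle$ and $w_j=u_j\Delta^{-j/(2n)}$. Then $(w_j)$ is convex, $0<w_j\le1$ and $w_n\ge\gamma/4$. For $k<\rho$, its forward differences of order $2k$ are nonnegative at all indices $i\le2n-2\rho+2$.*

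*(ii) Problem $\mathrm C_p$ has $D\ge2^p$.*

*Proof.* Strictly feasible primal points are the lognormal moments $u_j=e^{j^2/2}$ for $\mathrm H_{n,\rho}$, and $u_j=\frac12$ for $\mathrm C_p$. In both problems the $2\times2$ principal minors show that $u\ge0$, $\mathcal Au\in\mathcal K'$ and $c^Tu\le0$ force $u=0$. So the subspace $\{(u,\mathcal Au,-c^Tu)\}$ meets the product of the orthant, $\mathcal K'$ and $\mathbb R_+$ only at zero. Its orthogonal complement therefore contains an interior point of that cone. After normalization this gives $y\succ0$ with $c-\mathcal A^*y>0$, which proves the IPC.

Let $z\in\mathcal N$ and $\Delta=r\mu=c^Tu+\langle f,y\rangle$. For every feasible $u'$,
$$\langle u',c-\mathcal A^*y\rangle+\langle\mathcal Au'+f,y\rangle=c^Tu'-c^Tu+\Delta. \tag{3.5}$$
Every constraint contributes a nonnegative term to the left side. By (3.1), each copy of a constraint $u_j\ge0$ contributes at least $\gamma\mu u_j'/u_j$. The choice $u'=0$ gives $c^Tu\le\Delta$.

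(i) The $2\times2$ minors show that $(u_j)$, and hence $(w_j)$, is log-convex. So $(w_j)$ is convex, and $w_0=1$ and $w_{2n}\le1$ give $w_j\le1$. Taking $u_j'=\Delta^{j/(2n)}$ in (3.5) gives $\frac r2\gamma\mu/w_n\le2r\mu$, that is, $w_n\ge\gamma/4$. The Hankel blocks of $w$ are diagonally congruent to those of $u$. Evaluating their quadratic forms at the coefficient vector of $(X-1)^k$ gives the differences of order $2k$.

(ii) We have $u_0\le u_p^{2^{-p}}\le\Delta^{2^{-p}}$. Taking $u_j'=\Delta^{2^{j-p}}$ in (3.5) gives $u_0\ge\gamma\Delta^{2^{-p}}/(2r)$. Since $u_0$ is an eigenvalue of $x$, some $a_i$ equals $2^{-p}$. ∎

## 4 Complexity analysis

### 4.1 Technical lemmas

The first two lemmas serve the upper bound and the third serves the lower bound. Define the smoothed curve
$$\bar z(h)=\int_{\mathbb R}z_*(h+u)e^{-2|u|}du=\sum_\nu\frac4{4-\nu^2}\,e^{\nu h}Z_\nu ,$$
and let $\Omega_\eta$ be the set of complex numbers at distance at most $\eta$ from $[0,1]$.

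**Lemma 5.** *Let the simple factors of $\mathcal V$ have rank at most $\rho$, and let $0<\eta\le\frac12$. Suppose that $E$ is analytic near $\Omega_\eta$, real on $[0,1]$, and satisfies $|E|\le\delta$ on $\Omega_\eta$. Then, for all $h$,*
$$\pm\sum_\nu E(\nu)e^{\nu h}Z_\nu\preceq\delta\,(32/\eta)^{2\rho}\,\bar z(h).$$

*Proof.* The class (3.4) is invariant under translation. By self-duality and Lemma 3(i), it is therefore enough to prove, for $f$ as in (3.4), that
$$\Big|\sum_{i,j}\alpha_i\alpha_jE(\theta_i+\theta_j)\Big|\le\delta(32/\eta)^{2\rho}B^2,\qquad B^2=\int_{\mathbb R}f(u)^2e^{-2|u|}du .$$
Let $F(\lambda)=\sum_j\alpha_j/(\lambda-\theta_j)$. For $\operatorname{Re}\lambda\ge2$ we have $F(\lambda)=\int_0^\infty f(u)e^{-\lambda u}du$, so $|F(\lambda)|\le B$ by the Cauchy–Schwarz inequality.

The polynomial $F(\lambda)\prod_j(\lambda-\theta_j)$ has degree below $\rho$ and modulus at most $4^\rho B$ on $|\lambda-3|=1$. Its modulus is thus at most $16^\rho B$ on $|\lambda-3|\le4$. Let $\Gamma$ be the curve at distance $\eta/2$ from $[0,\frac12]$. Its length is less than $2\pi$, and $|F|\le(32/\eta)^\rho B$ on it. The claim follows from
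$$\sum_{i,j}\alpha_i\alpha_jE(\theta_i+\theta_j)=\frac1{(2\pi\mathrm i)^2}\oint_\Gamma\oint_\Gamma E(\lambda+\lambda')F(\lambda)F(\lambda')\,d\lambda\,d\lambda' .\qquad∎$$

Next we approximate all the functions $e^{\lambda h}$ by rational functions of one variable with a common denominator. This is in the spirit of Newman's approximation of $|x|$ [16]. The freedom to take $e^{h/J}$ as the variable makes the range of $h$ quadratic in $J$.

**Lemma 6.** *Let $J$ be an integer and $1\le S\le J/2$. Put*
$$T_\lambda(h)=\sum_{k=-2J}^{4J}\exp\Big(\frac{kh}J-\frac{(k-\lambda J)^2}{2S}\Big).$$
*For $0\le h\le J^2/S$ we have*
$$T_\lambda(h)=\sqrt{2\pi S}\;e^{Sh^2/(2J^2)}\,e^{\lambda h}\big(1+E_h(\lambda)\big),$$
*where $E_h$ is entire, real on $\mathbb R$, and satisfies $|E_h|\le e^{-4S}$ on $\Omega_{S/J}$.*

*Proof.* Completing the square, with $y=\lambda J+Sh/J$, gives
$$1+E_h(\lambda)=(2\pi S)^{-1/2}\sum_{k=-2J}^{4J}e^{-(k-y)^2/(2S)}.$$
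For $\lambda\in\Omega_{S/J}$ we have $|\operatorname{Im}y|\le S$ and $-S\le\operatorname{Re}y\le2J+S$. By Poisson summation, the same expression summed over all $k\in\mathbb Z$ equals $\sum_{l\in\mathbb Z}e^{-2\pi^2Sl^2+2\pi\mathrm ily}$. This differs from 1 by at most $3e^{-13S}$.

The $j$-th omitted index on either side satisfies $|k-\operatorname{Re}y|\ge2J-S+j\ge3S+j$. Its term has modulus at most $e^{S/2-(3S+j)^2/(2S)}\le e^{-4S-3j}$. The two errors together are less than $e^{-4S}$. ∎

The third lemma rests on Bernstein's observation that nonnegative even derivatives force analytic-type bounds; see [6].

**Lemma 7.** *For every $\delta>0$ there is $X_0(\delta)>1$ with the following property. Let $m\ge1$ be an integer, and let $w:(-1,1)\to[0,1]$ be continuous, with $w^{(2k)}\ge0$ as a distribution for $1\le k\le m$. Let $X\ge X_0(\delta)$, $T=mX$ and $\xi_0=\sqrt{\log X/(2X)}$. Then*
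$$\mathcal Gw(\zeta):=\sqrt{T/(2\pi)}\int_{-1}^1e^{-T(\alpha-\zeta)^2/2}\,w(\alpha)\,d\alpha$$
*satisfies $|\mathcal Gw(p+\mathrm i\xi)-w(0)|\le4|p|+\delta$ whenever $|p|\le\frac14$ and $|\xi|\le\xi_0$.*

*Proof.* By mollifying, dilating slightly and passing to the limit, we may assume that $w$ is smooth. For $|\alpha|\le\frac34$ and $0<u<\frac14$, Taylor's formula gives
$$1\ge\frac{w(\alpha+u)+w(\alpha-u)}2\ge\sum_{k<m}\frac{w^{(2k)}(\alpha)}{(2k)!}u^{2k}.$$
Hence $0\le w^{(2k)}\le(2k)!\,4^{2k}$ on $[-\frac34,\frac34]$ for $k<m$. These derivatives are convex, so their slopes on $[-\frac12,\frac12]$ are at most four times this bound in absolute value. In particular,
$$|w^{(k)}|\le k!\,4^k\quad\text{on }[-\tfrac12,\tfrac12]\qquad(0\le k\le m),$$
and $|w(p)-w(0)|\le4|p|$.

Extend $w$ by zero, and let $P$ be its Taylor polynomial of degree $m-1$ at $p$. Then
$$|w(\alpha)-P(\alpha)|\le(8|\alpha-p|)^m\qquad(\alpha\in\mathbb R).$$
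For $|\alpha-p|\le\frac14$ this follows from the Taylor remainder. Otherwise it follows by bounding each of the $m+1$ terms by $(4|\alpha-p|)^m$.

Let $Y$ be a standard normal variable, so that $\mathbb E|Y|^k\le k^{k/2}$. The modulus of the kernel is $e^{T\xi^2/2}\le X^{m/4}$ times the density of $p+Y/\sqrt T$. So $w-P$ contributes at most $(8X^{-1/4})^m$ to the integral over $\mathbb R$. By a shift of contour, $P$ contributes $\mathbb E\,P(p+\mathrm i\xi+Y/\sqrt T)$. By Minkowski's inequality, this differs from $w(p)$ by at most
$$\sum_{k\ge1}\big(4\xi_0+4X^{-1/2}\big)^k.$$
Both errors tend to zero as $X\to\infty$, uniformly in $m$ and $w$. ∎

### 4.2 Progress along the arcs

We first construct arcs. The following lemma uses the known degeneration of a rational Bézier curve to its control polygon [7].

**Lemma 8.** *For every $t$ and $d\ge1$, an arc of degree $d$ in $\mathcal N$ joins $z(t)$ to $z(t-2d)$.*

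*Proof.* For $v\in[0,1]$ take $\sum_{k=0}^d\pi_k(v)z(t-2k)$, with probability weights proportional to $\theta^{k^2}v^k(1-v)^{d-k}$, where $0<\theta<1$. Since $\pi_{k-1}\pi_{k+1}=\theta^2\pi_k^2$, all weights except two adjacent ones are at most $\theta$. For a measure supported on an interval of length 2, the quotient in Lemma 1 is at least $e^{-1}>\frac14$. By continuity, $\omega>\frac14$ on the whole arc when $\theta$ is small. Now use (3.1). ∎

To obtain longer arcs, we build them for $z_*$ and transfer them to the central path.

**Lemma 9.** *Suppose that $z_*(L)$ is joined to $z_*(0)$ by a segment, an arc of degree $d$ and a segment, all contained in $\mathcal Z\cap\{z\succ0:\omega(z)>\frac14\}$. Then, for all sufficiently negative $t$, three arcs of degree $d$ in $\mathcal N$ join $z(t+L)$ to $z(t)$.*

*Proof.* Choose $h_i$ so that the points $z_*(h_i)$ form an affine basis of $\mathcal Z$. Write the middle arc as $\sum_i\lambda_i(v)z_*(h_i)$ with $\sum_i\lambda_i=1$. The $\lambda_i$ are affine functions of the point on the arc. Hence $\sum_i\lambda_i(v)z(t+h_i)$ is an arc of degree $d$, and it satisfies $s=Mx+q$. Join its ends to $z(t+L)$ and $z(t)$ by segments.

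By Lemma 2, the images of these three arcs under $\Sigma_t$ converge uniformly to the given ones. The set $\{z\succ0:\omega(z)>\frac14\}$ is open and invariant under $\Sigma_t$, so (3.1) applies. ∎

**Lemma 10.** *Let the simple factors of $\mathcal V$ have rank at most $\rho$, and let $d\ge78\rho$. Then the hypothesis of Lemma 9 holds with some $L\ge\ell(d,\rho)/98$.*

*Proof.* Put
$$J=\lfloor d/6\rfloor,\qquad S=\rho\log(32J/\rho),\qquad L=J^2/S.$$
Since $J\ge13\rho$, we have $\rho\le S\le J/2$. Since $J\ge d/7$ and $S\le2\rho\log(2d/\rho)$, we have $L\ge\ell(d,\rho)/98$. Define
$$R(h)=\sum_\nu\frac4{4-\nu^2}\,\frac{T_\nu(h)}{T_0(h)}\,Z_\nu,\qquad0\le h\le L .$$
This is an arc of degree $6J\le d$ in the variable $e^{h/J}$. The coefficient of $Z_0$ is 1, so the arc lies in $\mathcal Z$. By Lemma 6,
$$R(h)-\bar z(h)=\sum_\nu\widetilde E_h(\nu)e^{\nu h}Z_\nu,\qquad\widetilde E_h(\lambda)=\frac4{4-\lambda^2}\cdot\frac{E_h(\lambda)-E_h(0)}{1+E_h(0)},$$
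and $|\widetilde E_h|\le5e^{-4S}$ on $\Omega_{S/J}$. Also $(32J/S)^{2\rho}\le e^{2S}$ and $5e^{-2S}<\frac15$. Lemma 5, applied for each $h$, gives
$$\tfrac45\bar z(h)\preceq R(h)\preceq\tfrac65\bar z(h).$$

For $\theta\in[0,1]$, the point $(1-\theta)z_*(h)+\theta\bar z(h)$ is the average of $z_*(h+u)$ under a symmetric probability measure $\pi$. This measure has $\int e^{u/2}d\pi\ge1$ and $\int e^ud\pi\le\frac43$. By Lemma 1, the point has $\omega\ge\frac34$. Then (3.2) yields
$$\omega\big((1-\theta)z_*(h)+\theta R(h)\big)\ge\tfrac13 .$$
This covers the arc $R$ and the two segments at $h=0$ and $h=L$. ∎

We now bound the progress of a single arc. The *oscillation* of a function on an arc is its maximum minus its minimum. The next proof finds a perturbed Fourier matrix inside any long arc. Its final rank estimate is the usual spectral argument from matrix rigidity; cf. [13].

**Lemma 11.** *There is a constant $C_\gamma$, depending only on $\gamma$, with the following property. Let $d\ge1$ and $\rho\ge2$, and let $n$ be sufficiently large in terms of $d$, $\rho$, $\tau$ and $\beta$. Then, in $\mathrm H_{n,\rho}$, the oscillation of $\log\mu$ on every $d$-flat arc in $\mathcal N$ is at most $C_\gamma\,\ell(d,\rho)$.*

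*Proof.* Put
$$p_0=\gamma/64,\qquad C_0=\max\{2,\ X_0(\gamma/16),\ 72\pi^2/p_0^2\},$$
$$\bar m=\min\{d,\rho-1\},\qquad y=d/\bar m,\qquad X=\frac{C_0y^2}{\log 2y}.$$
We use Lemma 7 with $\bar m$ in place of $m$, so $T=\bar mX$. Since $y\ge\log2y$, we have $X\ge C_0y$, and hence $X\log X\ge C_0y^2$. Therefore
$$T\xi_0=\bar m\sqrt{\tfrac12X\log X}\ge6\pi d/p_0,\qquad T\le2C_0\,\ell(d,\rho).$$
Let $N=3d$, and for $0\le k,l<N$ put $\xi^k=k\xi_0/N$ and $h_l=2\pi l/\xi_0$. Then $0\le h_l\le p_0T$.

We claim that, for large $n$, the oscillation is less than $2p_0T$. This proves the lemma with $C_\gamma=4p_0C_0$. Suppose that the claim fails for infinitely many $n$. For each such $n$, some $d$-flat arc in $\mathcal N$ contains points $z^0,\dots,z^{N-1}$ at which $\frac12\log\Delta=t_0+h_l$, for some $t_0=t_0(n)$.

Let $\alpha_j=j/n-1$, and let $w_{l,n}$ be the piecewise linear function whose value at $\alpha_j$ is the number $w_j$ of Lemma 4 at $z^l$. The coordinates of $z^l$ then satisfy
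$$e^{-jt_0/n}u_j^l=e^{h_l}e^{\alpha_jh_l}w_{l,n}(\alpha_j).$$
The functions $w_{l,n}$ are convex with values in $[0,1]$. Along a subsequence they converge, locally uniformly on $(-1,1)$, to functions $w_l$ with $w_l(0)\ge\gamma/4$. Summation by parts against nonnegative test functions, together with Lemma 4(i), gives $w_l^{(2k)}\ge0$ for $k\le\bar m$.

Because the arc is $d$-flat, the vectors $(u_j^l)_{j=0}^{2n}$ span a space of dimension at most $d+1$. So the $N\times N$ matrix with entries
$$\frac1n\sqrt{\frac T{2\pi}}\sum_{j=0}^{2n}e^{-T(\alpha_j-\mathrm i\xi^k)^2/2}\,e^{-jt_0/n}u_j^l$$
has rank at most $d+1$, and so does its limit. By completing the square, the entries of the limit are
$$e^{h_l+h_l^2/(2T)}\;e^{2\pi\mathrm ikl/N}\;\mathcal Gw_l(h_l/T+\mathrm i\xi^k).$$
By Lemma 7, the last factor differs from $w_l(0)$ by at most $\gamma/8\le w_l(0)/2$. After scaling the columns, the limit becomes $F+E$, where $F=(e^{2\pi\mathrm ikl/N})$ and $|E_{kl}|\le\frac12$.

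On the kernel of $F+E$ we have $\|Ev\|^2=\|Fv\|^2=N\|v\|^2$. Since $\sum|E_{kl}|^2\le N^2/4$, this kernel has dimension at most $N/4$. The rank is thus at least $9d/4>d+1$, a contradiction. ∎

The last lemma compares integer slopes on a logarithmic scale, as the tropical method of [2] does for segments.

**Lemma 12.** *Let $q\ne0$, $d<D$ and $\mu^0>0$. Then the oscillation of $\log\mu$ is bounded uniformly over all arcs of degree $d$ in $\mathcal N\cap\{\mu\le\mu^0\}$.*

*Proof.* Implied constants may depend on the problem, $d$, $\gamma$ and $\mu^0$, but not on the point or the arc. Let $z\in\mathcal N$ with $\mu=e^t\le\mu^0$. By (3.3), (3.1) and (J1),
$$\frac\gamma{2r}x(t)\preceq x\preceq2r\,x(t),\qquad s\preceq2r\,s(t).$$
Let $\sigma_k(x)$ be the $k$-th elementary symmetric function of the eigenvalues of $x$. It is a polynomial of degree $k$ in $x$, and
$$\sigma_k(x)\asymp\mu^{A_k},\qquad A_k=a_1+\dots+a_k .$$

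By (3.3) and (S), the central path is bounded for $e^t\le\mu^0$ and tends to a solution $(\hat x,\hat s)$. This solution is nonzero because $q\ne0$. Consider the linear function
$$\varphi(z)=\langle x,\hat s\rangle+\langle\hat x,s\rangle .$$
By (3.3), $\varphi\le r\mu$. On the other hand, $x$ and $s$ are bounded, $s\succeq\gamma\mu x^{-1}$ and $x\succeq\gamma\mu s^{-1}$. So both dominate a fixed positive multiple of $\mu\mathbf e$. Hence
$$\varphi\asymp\mu,\qquad\sigma_k\asymp\varphi^{A_k}. \tag{4.1}$$

Along an arc of degree $d$, the functions $\varphi,\sigma_1,\dots,\sigma_r$ are positive rational functions of the parameter $v$. Let $W$ be the set of their complex zeros and poles. It has bounded size and misses the parameter interval. If $W$ is empty, then $\varphi$ is constant and we are done.

Otherwise, split the interval according to the point $\zeta_0\in W$ nearest to $v$, and put $\delta(v)=|v-\zeta_0|$. For $\zeta\in W$, the distance $|v-\zeta|$ is within a factor 2 of $\max\{\delta(v),|\zeta-\zeta_0|\}$. Split again wherever $\delta(v)=|\zeta-\zeta_0|$. This gives a bounded number of pieces. On each piece,
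$$\varphi\asymp\kappa_0\delta^{n_0},\qquad\sigma_k\asymp\kappa_k\delta^{n_k},$$
where the numbers $\kappa_k>0$ and the integers $n_k$ depend on the piece, and $|n_0|\le d$.

If $n_0=0$, then $\log\varphi$ has bounded oscillation on the piece. Otherwise $0<|n_0|<D$. Since $D$ is also the least common denominator of the $A_k$, some $k$ satisfies $|n_k-n_0A_k|\ge1/D$. By (4.1), $(n_k-n_0A_k)\log\delta$ has bounded oscillation on the piece. The same then holds for $\log\delta$ and for $\log\varphi$. Summing over the pieces and using $\varphi\asymp\mu$ completes the proof. ∎

### 4.3 Iteration bounds

**Theorem 1.** *Let $d\ge1$ and $\rho\ge2$.*

*(i) Consider a monotone SCLCP that satisfies the IPC and whose simple factors have rank at most $\rho$. Let $z^0$ lie on its central path. There is a constant $C$, depending on the problem, $d$, $\rho$ and $z^0$, such that for every $\varepsilon\in(0,1)$ some $\varepsilon$-path from $z^0$ consists of at most*
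$$\min\Big\{\Big\lceil\frac{\log\varepsilon^{-1}}{2d}\Big\rceil,\ \ \frac{300\log\varepsilon^{-1}}{\ell(d,\rho)}+C\Big\}$$
*arcs of degree $d$.*

*(ii) Let $n$ be sufficiently large in terms of $d$, $\rho$, $\tau$ and $\beta$. In $\mathrm H_{n,\rho}$, for every $z^0\in\mathcal N$ and every $\varepsilon\in(0,1)$, each $\varepsilon$-path from $z^0$ made of $d$-flat arcs has at least*
$$\frac{\log\varepsilon^{-1}}{C_\gamma\,\ell(d,\rho)}$$
*arcs, where $C_\gamma$ depends only on $\gamma$.*

*Proof.* (i) The first bound follows from Lemma 8. If $d<78\rho$, then $\ell(d,\rho)\le78d/\log2$, so the first bound implies the second. If $d\ge78\rho$, we use Lemma 8 to reach the range of $t$ in which Lemma 9 applies. This takes a number of arcs independent of $\varepsilon$. From there on, by Lemma 10, every three arcs decrease $\log\mu$ by at least $\ell(d,\rho)/98$.

(ii) The oscillations of $\log\mu$ on the arcs must add up to at least $\log\varepsilon^{-1}$. Apply Lemma 11. ∎

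**Theorem 2.** *Consider a monotone SCLCP that satisfies the IPC and has $q\ne0$.*

*(i) If $d\ge D$, then from every point of the central path there are $\varepsilon$-paths with $O(\log\log\varepsilon^{-1})$ arcs of degree $d$, as $\varepsilon\to0$.*

*(ii) If $d<D$, then for every $z^0\in\mathcal N$, each $\varepsilon$-path from $z^0$ made of arcs of degree $d$ has $\Omega(\log\varepsilon^{-1})$ arcs.*

*The constants may depend on the problem, $d$, $\tau$, $\beta$ and the starting point.*

*Proof.* (i) By Lemma 3(ii), the restriction of $z_*$ to $[0,L]$ is an arc of degree $d$, and $\omega=1$ on it. So Lemma 9 applies for every $L$, with trivial segments.

Let $\psi(\mu)$ be the infimum of $\mu'/\mu$ over all $\mu'$ such that three arcs of degree $d$ in $\mathcal N$ join the central points with gaps $\mu$ and $\mu'$. By (S), $\psi$ is semialgebraic. By Lemma 9, $\psi(\mu)\to0$ as $\mu\to0$. Hence there is $\kappa>0$ with $\psi(\mu)<\mu^\kappa$ for all small $\mu$. After an initial part supplied by Lemma 8, every three arcs replace $\mu$ by a value below $\mu^{1+\kappa}$.

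(ii) Apply Lemma 12 to the part of the path after the last point at which $\mu=\mu(z^0)$. ∎

The excluded case $q=0$ is trivial, because the central path is then the ray $z(t)=e^{t/2}z(0)$. To compare with [4, 14], suppose that the substitution $\mu\mapsto\mu^N$ makes the central path analytic at zero. Then each $\sigma_k(x)$ becomes analytic, so $NA_k\in\mathbb Z$ for all $k$, and $D$ divides $N$.

Theorem 2 and Lemma 4(ii) give the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 2, a method that moves along ellipses contained in $\mathcal N$ needs $\Omega(\log\varepsilon^{-1})$ arcs unless every $a_i$ belongs to $\{0,\frac12,1\}$. This bound holds, for example, on the second-order cone problem $\mathrm C_2$ of rank 7. On $\mathrm C_p$, which has rank $r=3p+1$, it holds for arcs of every degree below $2^{(r-1)/3}$.*

## 5 Concluding remarks

We have determined, up to factors that depend only on the neighborhood parameters, the best worst-case rate at which arcs of a given degree can cross the wide neighborhood at high accuracy. The rate is governed by the degree and by the largest rank of a simple factor. We have also found, for each problem, the least degree that permits superlinear progress.

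For the bound $O(\sqrt r\log\varepsilon^{-1})$ of [18], the two factors have different origins. The logarithm is forced by the requirement that the ellipses stay in $\mathcal N$. The factor $\sqrt r$ is not, by Lemma 8, so a lower bound from central starting points that grows with $r$ must use the way in which the directions are computed.

Our long arcs are built from points of the central path and from its limiting shape. We have not shown that they can be computed from few Newton systems. We have also not estimated the additive constant in Theorem 1(i) or the size $n$ in Theorem 1(ii).
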